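# Charge Sustaining Operation and Optimal Energy Management of Series Hybrid Electric Vehicles: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Pan and Evangelou state two analytic results for a series hybrid vehicle with an affine fuel model and constant battery parameters: closed-form optimal power splits, and the necessity of charge sustaining operation for minimum equivalent fuel consumption. The second statement is false without a further hypothesis, as two missions with the original vehicle parameters show. Its original proof presumes that a charge imbalance can be reduced, without changing the engine on/off schedule, by weakening the current that causes it. Under that premise, this paper proves the statement by comparing two slopes. Without the premise, a minimizer is charge sustaining exactly when two numbers computed from its engine schedule bracket zero. This criterion holds for any restart penalty and with all power and state of charge limits. The closed-form solutions, for an absent or lossless start-stop system and no state of charge limits, are derived without the minimum principle. The splitting step that handles those limits is also proved.

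## Abbreviations

| | |
|---|---|
| CS | Charge Sustaining |
| EFC | Equivalent Fuel Consumption |
| EM | Energy Management |
| HEV | Hybrid Electric Vehicle |
| PS, SS | Primary, Secondary Source |
| SOC | State of Charge |
| SSS | Start-Stop System |

## I. Introduction

A series hybrid electric vehicle (HEV) supplies its traction motor from an engine-generator and a battery. Energy management (EM) decides how the two share the load and, if a start-stop system (SSS) is fitted, when the engine runs. Policies that end at different states of charge (SOC) are commonly ranked by their equivalent fuel consumption (EFC) [2], which converts the final imbalance into fuel.

Much of the structure of optimal EM is known. Kim, Cha and Peng [3] discuss the global optimality of a constant costate when the battery parameters do not depend on the SOC. Elbert et al. [4] show that optimal engine switching follows a power threshold. Formentin, Guanetti and Savaresi [5] take the battery current as the control and derive explicit rules. Van Keulen et al. [6] treat SOC limits by recursively splitting the horizon. Related multiplier and path-exchange arguments appear in work on energy storage [7], [8].

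Chen, Pan and Evangelou [1] give closed-form solutions for a vehicle without an SSS and for one with a lossless SSS. They then claim that every EFC minimizer is charge sustaining (CS), even when restarts cost fuel. Their argument, the only one I know, bounds the equivalence factors, applies the mean value theorem, and rewrites the EFC in terms of six quantities that are treated as independent. These quantities are in fact coupled: the battery must carry the load when the engine is off, and it must absorb the regenerated braking energy. **The unconditional claim is false, so it cannot be proved at its stated strength.**

This paper makes the following contributions.

a) The closed-form solutions are obtained from one identity, with existence and global optimality. A single monotonicity argument replaces the four cases of the SSS analysis (Theorems 1 and 2).

b) The CS claim is proved in a few lines under the premise on which the original argument relies (Theorem 3).

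c) With that premise removed, the final SOC of an EFC minimizer is determined exactly from its engine schedule (Theorem 4).

d) Two counterexamples show that the minimizer can end with a deficit or with a surplus, although CS operation is feasible.

The identity in a) is the classical Lagrangian sufficiency argument [9]. The idea of comparing the equivalence factors with the marginal efficiency of the battery is taken from [1]. Viewing a kinked cost as a penalty that is exact only under a slope condition is standard in optimization [10].

Section II sets out the model, Section III contains the proofs, Section IV gives the counterexamples, and Section V concludes. All references to [1] concern its arXiv version.

## II. Vehicle Model and Problem Formulation

The model is that of [1], written in terms of the battery current. The load $p(t)$ is a given measurable function on $[0,T]$. Integrals are over $[0,T]$ unless indicated, and controls that agree almost everywhere are identified.

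*1) Primary Source Branch:* The engine schedule is $s(t)\in\{0,1\}$, and the branch delivers $P_{PS}\in[0,sP_{PS_{\max}}]$. With $N_r$ restarts, the fuel used is

$$m_f=m_pN_r+\int (q_0s+\alpha P_{PS})\,dt, \tag{1}$$

where $q_0,\alpha>0$ and $m_p\ge0$. Without an SSS, $s\equiv1$. With a lossless SSS, $s$ is any measurable schedule. In both cases the restart term is absent.

*2) Secondary Source Branch:* Let $V>0$ be the open circuit voltage, $R>0$ the resistance and $\eta\in(0,1]$ the converter efficiency. A current $i\le V/(2R)$, positive in discharge, delivers

$$P_{SS}=g(i)=\eta^{\operatorname{sign} i}\,(Vi-Ri^2).$$

The derivative $\eta^{\operatorname{sign} i}(V-2Ri)$ is strictly decreasing, also across $i=0$. Thus $g$ is increasing and strictly concave, and its inverse $h$ is increasing and strictly convex. Moreover,

$$\text{chords of } g \text{ have slope } <\eta V \text{ on } i\ge0,\quad\text{and slope } >V/\eta \text{ on } i\le0. \tag{2}$$

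For a battery of capacity $Q$, put

$$z(t)=\int_0^t i\,dt'=Q\,\big(\mathrm{SOC}(0)-\mathrm{SOC}(t)\big),\qquad D=z(T).$$

CS operation means $D=0$. The SOC limits read $z_-\le z\le z_+$, where $z_-\le0\le z_+$ and $z_-<z_+$.

*3) Overall Model and Optimization Problems:* The power balance is $P_{PS}=p-g(i)$. Assume that

$$P_{SS_{\min}}<0<P_{SS_{\max}}<\frac{\eta V^2}{4R},\qquad P_{SS_{\min}}\le p\le P_{PS_{\max}}+P_{SS_{\max}}.$$

With the engine on, the power limits are $\underline P\le g(i)\le\overline P$, where

$$\underline P=\max(p-P_{PS_{\max}},P_{SS_{\min}}),\qquad \overline P=\min(p,P_{SS_{\max}}).$$

The engine may be off only if $p\le P_{SS_{\max}}$, and then $g(i)=p$. A *policy* is a measurable pair $(s,i)$ that obeys these conditions. It is *admissible* if it also obeys the SOC limits.

The first problem is to minimize $m_f$ for a prescribed $D$. The second is to minimize, over admissible policies with $D$ free,

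$$m_{efc}=m_f+\alpha\,\phi(D),\qquad \phi(D)=\begin{cases}v_dD,&D\ge0,\\ v_cD,&D<0.\end{cases} \tag{3}$$

The prices $v_d$ and $v_c$ are the equivalence factors $S_{d,efc}$ and $S_{c,efc}$ of [1] multiplied by $V/(\alpha q_{HV})$, where $q_{HV}$ is the heating value of the fuel. They are measured in volts.

## III. Fundamental Analysis by Pricing the Battery Charge

For a price $v\ge0$, define $H_v=q_0s+\alpha\,(p-g(i)+vi)$. By (1), every policy satisfies

$$m_f+\alpha vD=m_pN_r+\int H_v\,dt. \tag{4}$$

Suppose that the restart term is absent and that some policy with net charge $D$ minimizes $H_v$ pointwise. Then, by (4), the fuel-optimal policies for $D$ are exactly the pointwise minimizers with that net charge.

The function $vi-g(i)$ is strictly convex. Its minimizer $c(v)$ and the corresponding power are as follows.

| Price | $c(v)$ | $g(c(v))$ |
|---|---|---|
| $0\le v<\eta V$ | $(V-v/\eta)/(2R)$ | $(\eta V^2-v^2/\eta)/(4R)$ |
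| $\eta V\le v\le V/\eta$ | $0$ | $0$ |
| $v>V/\eta$ | $(V-\eta v)/(2R)$ | $(V^2/\eta-\eta v^2)/(4R)$ |

Consequently, for a given schedule, $H_v$ has a unique minimizing current $i_v(t)$, given by

$$g(i_v)=\begin{cases}\min\big(\max(g(c(v)),\underline P),\overline P\big),&s=1,\\ p,&s=0.\end{cases} \tag{5}$$

Moving any other allowed current toward $i_v$ strictly lowers $H_v$.

### A. The Vehicle without an SSS

*1) SOC Limits Omitted:* The integral $\int i_v\,dt$ is continuous and nonincreasing in $v$. At $v=0$ it equals the largest reachable net charge, $D_{\max}=\int h(\overline P)\,dt$. For large $v$ it equals the smallest, $D_{\min}=\int h(\underline P)\,dt$. It therefore takes every value in between, and (4) gives the following result.

**Theorem 1.** *Without an SSS and without SOC limits, each $D\in[D_{\min},D_{\max}]$ has a unique fuel-optimal policy. It is (5) with $s\equiv1$, for any $v\ge0$ such that $\int i_v\,dt=D$.*

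With costate $\lambda=-\alpha Qv$ and $p\le P_{PS_{\max}}$, this is formula (23) of [1]. Positive costates give the same policy there as $\lambda=0$.

*2) SOC Limits Included:* The following exchange proves the splitting step of [6], which [1] invokes. Let $z^*$ be an optimal path without SOC limits for some $D\in[z_-,z_+]$. Suppose that $z^*-z_+$ attains a maximum $M>0$ at $t_p$.

Take any admissible path $z$ with the same $D$ and with $z(t_p)<z_+$. The difference $z^*-z$ vanishes at $0$ and $T$, and exceeds $M$ at $t_p$. Let $(a,b)$ be the maximal interval around $t_p$ on which it exceeds $M$. The two policies draw the same charge on $(a,b)$. The starred policy uses no more fuel there, since otherwise it could be improved by copying the other.

Now substitute the starred policy on $(a,b)$. The new path on that interval is $z^*-M$, which lies between $z$ and $z_+$ and equals $z_+$ at $t_p$. Hence nothing is lost by requiring $z(t_p)=z_+$ and solving the two subproblems separately. A violation of $z_-$ is symmetric. By induction, for a feasible problem the recursive splitting returns a global optimum whenever it terminates.

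### B. The Vehicle with a Lossless SSS

At load $P\le P_{SS_{\max}}$, running the engine at its best output instead of stopping it changes $H_v$ by $q_0-\alpha B_v(P)$, where

$$B_v(P)=\max_{0\le w\le\min(P_{PS_{\max}},\,P-P_{SS_{\min}})}\big\{v\,[h(P)-h(P-w)]-w\big\}.$$

The maximizing output $w$ is read from (5). Set $B_v(P)=\infty$ for $P>P_{SS_{\max}}$. A policy then minimizes $H_v$ pointwise exactly when it obeys (5) and

$$s=0\ \text{ where }\ \alpha B_v(p)<q_0,\qquad s=1\ \text{ where }\ \alpha B_v(p)>q_0. \tag{6}$$

By strict convexity, $h(P)-h(P-w)$ increases strictly with $P$ when $w>0$. The range of $w$ does not shrink as $P$ grows. Thus $B_v$ is nondecreasing, and strictly increasing where it is positive and finite. It follows that (6) stops the engine below, and runs it above, the threshold $\theta=\sup\{P:\alpha B_v(P)<q_0\}$.

It remains to find a price that meets a prescribed $D\in(D_{\min},D_{\max}]$. Let $D^-(v)\le D^+(v)$ be the integrals of the smallest and largest pointwise minimizing currents. Every value between them is reached by using one choice up to some time and the other afterwards.

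A limit of minimizers is a minimizer, so by Fatou's lemma the sets $\{v:D^+(v)\ge D\}$ and $\{v:D^-(v)\le D\}$ are closed. Together they cover $[0,\infty)$. The first contains $0$. The second contains all large $v$, because the minimizing currents tend to $h(\underline P)$. By connectedness the two sets meet, and (4) applies at a common point.

**Theorem 2.** *With a lossless SSS and without SOC limits, each $D\in(D_{\min},D_{\max}]$ has a fuel-optimal policy. For some $v\ge0$, the optimal policies are exactly those with net charge $D$ that obey (5) and the threshold rule (6).*

At $D=D_{\min}$ the current is forced to be $h(\underline P)$, and the engine runs only where $\underline P<p$. The treatment of SOC limits in Section III-A applies unchanged, because switching is free.

### C. Fuel Economy and Charge Sustaining Operation

This subsection allows any $m_p\ge0$, with or without an SSS, and enforces all limits. It does not use Theorems 1 and 2.

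*1) The Equivalence Factors:* In [1], following [2], the factors are identified by a sweep. One sets $P_{PS}=u\max(p,0)$, keeps the schedule fixed, and varies $u$ over an interval $[1-\Delta u,1+\Delta u]$ that respects the SOC limits. The prices $v_d$ and $v_c$ are minus the slopes of lines fitted to the points $(D,m_f/\alpha)$, for $u\ge1$ and $u\le1$ respectively. This requires $p>0$ on a set of positive measure. A fit is understood here as a chord or a least-squares line.

For two sweep currents $i_1\ge i_2$, minus the slope between their data points is

$$\frac{\int (g(i_1)-g(i_2))\,dt}{\int(i_1-i_2)\,dt}.$$

This is a weighted mean of chord slopes of $g$, taken on $i\le0$ for $u\ge1$ and on $i\ge0$ for $u\le1$. A least-squares slope is itself a weighted mean of pairwise slopes. Hence (2) gives

$$0<v_c<\eta V\le V/\eta<v_d. \tag{7}$$

The corresponding bounds in [1] have $\eta^2$ in place of $\eta$, because the converter efficiency is counted twice. The constants in (7) are the limits of the prices as $\Delta u\to0$.

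*2) The Short Proof:* Consider an admissible policy with $D\ne0$. A *trim* keeps its schedule and moves only discharging currents toward zero if $D>0$, or only charging currents toward zero if $D<0$. The result must be admissible, and $D$ must move toward zero by some $\delta\in(0,|D|]$. This is the move that the argument of [1] takes to be always available.

If $D>0$, then by (2) a trim raises $m_f$ by less than $\alpha\eta V\delta$. By (7), it lowers $\alpha\phi(D)$ by more than $\alpha V\delta/\eta$. If $D<0$, it lowers $m_f$ by more than $\alpha V\delta/\eta$ and raises $\alpha\phi(D)$ by less than $\alpha\eta V\delta$. This proves the following theorem.

**Theorem 3.** *Under (7), a trim lowers $m_{efc}$ by more than $\alpha V(1/\eta-\eta)\delta\ge0$. Hence a policy that is not CS and admits a trim cannot minimize the EFC.*

*3) The Exact Condition:* A trim need not exist, so a further argument is required in general. Fix a schedule, and feed the current $i_v$ of (5) into an integrator that saturates at the SOC limits:

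$$z_v(t)=\int_0^t i_v\,dt'+L(t)-U(t)\in[z_-,z_+].$$

Here $L$ and $U$ are continuous, nondecreasing and initially zero. The function $L$ grows only when $z_v=z_-$, and $U$ only when $z_v=z_+$. There is exactly one such path, the two-sided Skorokhod reflection [11], and nothing else about it is needed. Put $D_v=z_v(T)$. If no limit is met, this is simply $\int i_v\,dt$.

The key observation is the following.

> If an admissible policy with this schedule has $D\neq D_v$, then an arbitrarily small admissible change of its current moves $D$ toward $D_v$ and strictly lowers $m_f+\alpha vD$.

To prove it, let $D>D_v$; the other case is symmetric. Let $\tau$ be the last time at which $z=z_v$. On $(\tau,T]$ we have $z_-\le z_v<z\le z_+$, so $U$ is constant there and

$$\int_\tau^T(i-i_v)\,dt\ge D-D_v>0.$$

Therefore $i>i_v$ on a subset of $[\tau',T]$ of positive measure, for some $\tau'>\tau$. On this subset replace $i$ by $i-\varepsilon(i-i_v)$, with $0<\varepsilon<1$. The power limits still hold. The path $z$ is lowered only on $[\tau',T]$, where it is bounded away from $z_-$, so the SOC limits hold for small $\varepsilon$. Finally, $H_v$ strictly decreases on the subset, and (4) proves the observation.

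Now suppose that the policy minimizes the EFC. All slopes of $\phi$ lie in $[v_c,v_d]$. The observation with $v=v_c$ therefore excludes $D>D_{v_c}$, and with $v=v_d$ it excludes $D<D_{v_d}$. Hence $D_{v_d}\le D\le D_{v_c}$.

If $D>0$, then $m_{efc}=m_f+\alpha v_dD$ for all nearby policies, so the observation forces $D=D_{v_d}$. In the same way, $D<0$ forces $D=D_{v_c}$. This establishes the corrected form of the CS claim.

**Theorem 4.** *Let $0\le v_c\le v_d$ and $m_p\ge0$, with all power and SOC limits enforced. Suppose that a policy minimizes the EFC, either globally or among admissible policies with its own schedule. Compute $D_{v_d}$ and $D_{v_c}$ from that schedule. Then its net charge $D$ is the point of $[D_{v_d},D_{v_c}]$ nearest to zero. In particular, the policy is CS if and only if*

$$D_{v_d}\le0\le D_{v_c}. \tag{8}$$

Without an SSS, (8) depends only on the problem data. For example, it holds under (7) whenever $0\le p\le P_{PS_{\max}}$, because then $i_{v_d}\le0\le i_{v_c}$. With an SSS, it also depends on the optimal schedule, which Theorem 4 does not determine.

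## IV. Numerical Results

Both counterexamples use the parameters of [1]:

- $q_0=0.12$ g/s, $\alpha=0.059$ g/kJ and $P_{PS_{\max}}=70$ kW;
- $V=300$ V, $R=0.2056\ \Omega$, $\eta=0.96$ and $Q=18000$ C;
- $P_{SS}\in[-15,30]$ kW, $\mathrm{SOC}\in[0.5,0.8]$ and $\mathrm{SOC}(0)=0.65$, so that $z_\pm=\pm2700$ C.

They hold for every permitted sweep width and every $m_p\ge0$. The bounds used for the prices also leave room for the extra factor of $\eta$ in [1].

Since $\phi(D)=\max(v_cD,v_dD)$, identity (4) gives

$$m_{efc}\ge m_pN_r+\int H_v\,dt,\qquad v\in\{v_c,v_d\}. \tag{9}$$

Equality holds for $v=v_d$ when $D\ge0$, and for $v=v_c$ when $D\le0$.

*Example 1 (a deficit is optimal).* Let the vehicle have an SSS, and let $p=1$ kW for 100 s. The SOC limits confine the sweep currents to $|i|\le27$ A, so $v_d\le g'(-27)<325$ V. Only $V/\eta<v_d\le338$ V is used below.

With the engine off, $3.48<i<3.49$ A, so $H_{v_d}=\alpha v_di<0.07$ g/s. With the engine on,

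$$g(i)-v_di\le\frac{\eta\,(v_d-V/\eta)^2}{4R}<0.76\ \text{kW}<p,$$

so $H_{v_d}>0.12$ g/s. The all-electric policy is admissible, has no restarts, and attains equality in (9). It is therefore the unique minimizer, and it lowers the SOC by about 0.019.

CS operation is feasible, for instance with $i\equiv0$. Since $g(i)\le Vi$, any CS policy takes at least 100 kJ from the engine, at no more than 16 kW. It thus runs the engine for at least 6.25 s. Its EFC exceeds the minimum, which is below 7 g, by more than 0.31 g, or over 4%.

*Example 2 (a surplus is optimal).* With or without an SSS, let $p=40$ kW for 20 s and then $p=-15$ kW for 40 s. The engine must run during the first phase. During the second, the current is forced to be $-j$, where $46.5<j<46.6$ A.

The upper SOC limit keeps the charging current of the sweep below $(2700-1860)/20=42$ A, and hence its power below 15 kW. The sweep is symmetric, so its discharging power is also below 15 kW and its discharging current below 54.1 A. Thus $v_c\ge g'(54.1)>266$ V. Only $255\text{ V}\le v_c<\eta V$ is used, which gives $0<c(v_c)<84$ A.

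Draw $c(v_c)$ during the first phase, and then stop the engine if an SSS is present. This policy is admissible, minimizes $H_{v_c}$ pointwise, and has the fewest possible restarts. Its net charge satisfies

$$D<20\cdot84-40\cdot46.5=-180\ \text{C}.$$

By (9) it is the unique minimizer, and it raises the SOC by more than 0.01. CS operation is nevertheless feasible, since drawing $2j$ during the first phase needs less than 27 kW and keeps $0\le z<1864$ C.

Neither minimizer admits a trim. In the first, all discharge occurs with the engine off. In the second, all charging comes from braking.

## V. Conclusions

When the battery current is used as the control, the closed-form solutions of [1] follow from concavity and the identity (4). The optimality of CS operation reduces to a comparison of two slopes, provided that the imbalance can be trimmed. Without that proviso the claim fails, both through engine stops and through regenerative braking. Condition (8) is its exact replacement. A designer who needs CS operation on every mission should therefore impose it as a constraint, because minimizing the EFC does not guarantee it.

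## References

[1] B. Chen, X. Pan and S. A. Evangelou, "Optimal energy management of series hybrid electric vehicles with engine start-stop system," arXiv:2203.16126, 2022.

[2] A. Sciarretta, M. Back and L. Guzzella, "Optimal control of parallel hybrid electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 12, no. 3, 2004.

[3] N. Kim, S. Cha and H. Peng, "Optimal control of hybrid electric vehicles based on Pontryagin's minimum principle," *IEEE Trans. Control Syst. Technol.*, vol. 19, no. 5, 2011.

[4] P. Elbert, T. Nüesch, A. Ritter, N. Murgovski and L. Guzzella, "Engine on/off control for the energy management of a serial hybrid electric bus via convex optimization," *IEEE Trans. Veh. Technol.*, vol. 63, no. 8, 2014.

[5] S. Formentin, J. Guanetti and S. M. Savaresi, "Least costly energy management for series hybrid electric vehicles," arXiv:1510.07566, 2015.

[6] T. van Keulen, J. Gillot, B. de Jager and M. Steinbuch, "Solution for state constrained optimal control problems applied to power split control for hybrid vehicles," *Automatica*, vol. 50, no. 1, 2014.

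[7] J. Cruise, L. Flatley, R. Gibbens and S. Zachary, "Optimal control of storage incorporating market impact and with energy applications," arXiv:1406.3653, 2014.

[8] L. Flatley, R. S. MacKay and M. Waterson, "Optimal strategies for operating energy storage in an arbitrage market," arXiv:1412.0829, 2014.

[9] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, 1963.

[10] D. P. Bertsekas, "Necessary and sufficient conditions for a penalty method to be exact," *Math. Program.*, vol. 9, 1975.

[11] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, "An explicit formula for the Skorokhod map on $[0,a]$," *Ann. Probab.*, vol. 35, no. 5, pp. 1740–1768, 2007.
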